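\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{A Short Proof of the $(1-1/\ee-\epsilon)$-Approximation\\
for Circuit Switch Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A circuit switch in a data center serves traffic along one matching at a time and loses $\delta$ time units whenever the matching changes. The \emph{circuit switch scheduling} problem asks how to serve the most traffic within a time window $W$. Schwartz, Singh and Yazdanbod obtained a polynomial time $(1-1/\ee-\epsilon)$-approximation for every constant $\epsilon>0$. They use a greedy algorithm when $\delta/W$ is small, and randomized rounding of an exponential size linear program otherwise.

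We prove their theorem with one deterministic algorithm that treats all delays alike. The key observation is that some nearly optimal schedule draws its durations from a grid of only $O(1/\epsilon^2)$ values. For the online problem, where $W$ is known and the algorithm may exceed it by $O(\delta/\epsilon)$, we recover their competitive ratio of $(\ee-1)/(2\ee-1)-\epsilon$ by a direct charging argument.
\end{abstract}

\section{Introduction}

Optical and wireless circuit switches offer data centers high bandwidth, but they are slow to reconfigure. A scheduler that changes the connections often can follow the traffic closely, yet it spends much of its time waiting for the switch. One that changes them rarely leaves links idle after their traffic has run out.

The circuit switch scheduling problem captures this tradeoff. Each pair consisting of a sender and a receiver has a demand. A schedule is a sequence of matchings, each held for a chosen duration and each preceded by a delay of $\delta$. While a matching is held, its edges serve their demands at unit rate. Durations and delays together must fit in a window of length $W$, and we wish to serve as much demand as possible.

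\subsection{Our Results and Contributions}

We give a short proof of the main theorem of Schwartz, Singh and Yazdanbod~\cite[Theorem~1]{SSY}. The proof also removes the randomness from their algorithm.

\begin{theorem}\label{thm:offline}
For every constant $\epsilon>0$, circuit switch scheduling has a deterministic polynomial time $(1-1/\ee-\epsilon)$-approximation algorithm.
\end{theorem}

The proof in~\cite{SSY}, the only earlier one we know of, has two branches. For $\delta=O(\epsilon W)$ it analyzes a greedy algorithm through submodularity, with extra arguments for shrinking the window and truncating the last step. For larger $\delta$ only constantly many matchings fit in the window. It then guesses their durations, solves a linear program with a variable for every matching and position by separating over the dual, and rounds at random using an inequality from~\cite{AM}.

We show that \emph{the durations can be guessed for every $\delta$}, so the first branch is unnecessary. Take an optimal schedule with $k$ matchings. Round its durations to a grid, cut the long ones into pieces, and keep the best $k$ pieces. Cutting adds only $O(\epsilon k)$ pieces, so little is lost, and only $O(1/\epsilon^2)$ distinct durations remain. It is then enough to guess how often each occurs (Lemma~\ref{lem:grid}). With the durations known, a standard rounding of a polynomial size linear program chooses the matchings (Lemma~\ref{lem:lp}). These two lemmas are the whole proof.

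In its simplest form our algorithm tries $m^{O(1/\epsilon^2)}$ guesses on a graph with $m$ edges, whereas~\cite{SSY} tries $(1/\epsilon)^{O(1/\epsilon)}$. Remark~\ref{rem:time}, which the theorem does not need, takes $\epsilon$ out of the exponent of $m$.

We also reprove the second result of~\cite{SSY}. It concerns the online problem, in which $W$ is known but demands arrive over time. Here the algorithm is theirs, and we replace their induction by a charging argument.

\begin{theorem}\label{thm:online}
Let $\delta>0$, let $k\ge3$ be an integer, and suppose the offline problem has a $\beta$-approximation algorithm (with integer durations if time is discrete). Put $\gamma=(1-2/k)\beta$. Then there is an online algorithm with window $W+k\delta$ that is $\frac{\gamma}{1+\gamma}$-competitive against the optimum with window $W$.
\end{theorem}

\begin{corollary}\label{cor:online}
For $\delta>0$ and every constant $\epsilon>0$, a deterministic online algorithm with window $W+O(\delta/\epsilon)$ is $\left(\frac{\ee-1}{2\ee-1}-\epsilon\right)$-competitive against the optimum with window $W$. In discrete time, its running time is polynomial in the input size and the number of time steps.
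\end{corollary}

\subsection{Related Work}

The offline problem is due to Bojja Venkatakrishnan, Alizadeh and Viswanath~\cite{BAV}. They analyzed the greedy algorithm when all demands are small compared with $W$, and they noted the connection to Carath\'eodory's theorem. Quantized durations were used earlier for the related goal of serving all demand quickly~\cite{LH,TD}.

Rounding to a constant number of sizes is a classical device in approximation schemes; see for example Hochbaum and Shmoys~\cite{HS}. Close in spirit to Lemma~\ref{lem:grid} is a reduction of Gupta, Nagarajan and Ravi~\cite[Lemma~3.3]{GNR}, based on an enumeration of Chekuri and Khanna~\cite{CK}. It replaces a knapsack constraint by polynomially many partition matroids, but may exceed the budget by a factor of $1+\epsilon$. Lemma~\ref{lem:grid} respects the window exactly, because it controls the number of switches and the transmission time separately.

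The method of Lemma~\ref{lem:lp} is not new. It is the comparison of a concave and a multilinear objective used by Goemans and Williamson~\cite{GW} for satisfiability and by Ageev and Sviridenko~\cite{AS} for coverage. Andelman and Mansour~\cite{AM} obtained the factor $1-1/\ee$ for budgeted sums like ours, and the use of a linear program once durations are fixed comes from~\cite{SSY}. Our online analysis follows the usual one for locally greedy algorithms~\cite{FNW,GS}.

\section{Preliminaries}

An instance consists of a complete bipartite graph $G=(A,B,E)$ with $m=|E|$, demands $D_e\ge0$ for $e\in E$, a delay $\delta\ge0$ and a window $W\ge0$. All numbers are rational and given in binary. We identify a matching with its indicator vector in $\mathbb R^E$.

\begin{definition}
A \emph{configuration} $(M,\alpha)$ consists of a matching $M$ and a duration $\alpha\ge0$. A \emph{schedule} is a finite list $S=((M_i,\alpha_i))_i$ of configurations. It is \emph{feasible} if $\sum_i(\alpha_i+\delta)\le W$, and its \emph{value} is
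\[
f(S)=\sum_{e\in E}\min\Big(D_e,\sum_{i:\,e\in M_i}\alpha_i\Big).
\]
\end{definition}

The offline problem is to maximize $f$ over feasible schedules. Allowing a matching to repeat is harmless, since merging its copies preserves value and feasibility. We use two immediate properties of $f$.
\begin{description}
\item[Scaling.] If every duration retains at least a fraction $\lambda\in[0,1]$ of its length, then the schedule retains at least a fraction $\lambda$ of its value.
\item[Selection.] If $S$ has $N\ge k$ configurations, then some $k$ of them have value at least $\frac kN f(S)$. To see this, run $S$ and keep the $k$ configurations that send the most data. They can send the same data without the others.
\end{description}

We also use three textbook facts~\cite{Sch}. First, by Carath\'eodory's theorem, a convex combination of points in $\mathbb R^m$ is a convex combination of at most $m+1$ of them. Second, the convex hull of the matchings of the bipartite graph $G$ is
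\[
P=\Big\{x\in\mathbb R_{\ge0}^E:\ \sum_{e\ni v}x_e\le1\ \text{ for all } v\in A\cup B\Big\}.
\]
Third, linear programming and maximum weight bipartite matching are solvable in polynomial time.

\section{Offline Circuit Switch Scheduling Problem}

Section~\ref{sec:grid} reduces the choice of durations to polynomially many candidates. Section~\ref{sec:lp} chooses matchings for each candidate and concludes the proof of Theorem~\ref{thm:offline}.

\subsection{Reduction to a Constant Number of Distinct Durations}\label{sec:grid}

Fix an integer $q\ge2$.

\begin{definition}
A multiset of durations is a \emph{profile} if, for some integer $1\le k\le m+1$ with $k\delta<W$, it has at most $k$ elements, their sum is at most $W-k\delta$, and each lies in
\[
\{u,2u,\dots,q^2u\},\qquad\text{where } u=\frac{W-k\delta}{qk}.
\]
\end{definition}

Any schedule whose durations form a profile is feasible. A profile is determined by $k$ and $q^2$ multiplicities. Hence there are at most $(m+2)^{q^2+1}$ profiles, and for constant $q$ we can list them in polynomial time.

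\begin{lemma}\label{lem:grid}
For every feasible schedule $S$ with $f(S)>0$, there is a schedule whose durations form a profile and whose value is at least $(1-1/q)^2f(S)$.
\end{lemma}

\begin{proof}
The value of $S$ depends only on the vector $\sum_i\alpha_iM_i$. By Carath\'eodory's theorem, we can write this vector using at most $m+1$ of the same matchings, with the same total duration. So assume that $S$ has $k\le m+1$ configurations, and define $u$ as above. Then $0<\sum_i\alpha_i\le W-k\delta=qku$.

\emph{Round.} Multiply each duration by $1-1/q$ and round it up to a multiple of $u$. By scaling, at least a $1-1/q$ fraction of the value remains. The total duration is at most $(q-1)ku+ku=qku$.

\emph{Cut.} Split each configuration into full pieces of duration $q^2u$ and at most one shorter piece, all with the same matching and positive duration. This leaves the value unchanged. There are at most $qku/(q^2u)=k/q$ full pieces and at most $k$ shorter ones.

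\emph{Select.} If there are more than $k$ pieces, keep $k$ of them by selection. This retains at least a fraction $k/(k+k/q)\ge1-1/q$ of the value. The remaining durations form a profile.
\end{proof}

\subsection{Linear Programming Approach for Given Durations}\label{sec:lp}

\begin{lemma}\label{lem:lp}
Given durations $\alpha_1,\dots,\alpha_k$, where $k$ is part of the input, one can find in deterministic polynomial time a schedule with these durations whose value is at least $1-1/\ee$ times that of the best such schedule.
\end{lemma}

\begin{proof}
Ignore edges with $D_e=0$, and let $p_{ie}=\min(1,\alpha_i/D_e)$.\footnote{The cap at $1$ is needed. The corresponding inequality in the May 2019 arXiv version of~\cite{SSY} (Lemma~5 there) should likewise assume $b_i\le B$, as the example $n=1$, $B=1$, $b_1=2$, $\Pr[Y_1=1]=1/2$ shows.} For $x=(x_1,\dots,x_k)\in P^k$ define
\[
L(x)=\sum_eD_e\min\Big(1,\sum_ip_{ie}x_{ie}\Big),\qquad
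F(x)=\sum_eD_e\Big(1-\prod_i(1-p_{ie}x_{ie})\Big).
\]
If every $x_i$ is a matching, then $L(x)$ is the value of the schedule $((x_i,\alpha_i))_i$. Indeed, the cap in $p_{ie}$ takes effect only when a single configuration already serves all of $D_e$.

For $y_1,\dots,y_k\in[0,1]$ and $z=\min(1,\sum_iy_i)$ we have
\[
z\ \ge\ 1-\prod_i(1-y_i)\ \ge\ 1-\ee^{-z}\ \ge\ (1-1/\ee)z.
\]
The three steps use the union bound, the inequality $1-y\le\ee^{-y}$, and the concavity of $1-\ee^{-z}$ on $[0,1]$. Therefore $L\ge F\ge(1-1/\ee)L$ on $P^k$.

Compute a maximizer $x^*$ of $L$ on $P^k$ by solving the polynomial size linear program
\[
\max\Big\{\sum_eD_ez_e:\ x\in P^k,\ \ z_e\le1\text{ and }z_e\le\sum_ip_{ie}x_{ie}\text{ for all }e\Big\}.
\]
Start with $x=x^*$ and process $i=1,\dots,k$ in turn. With the other vectors fixed at their current values, $F$ is an affine function of $x_i$, in which $x_{ie}$ has coefficient $D_ep_{ie}\prod_{j\ne i}(1-p_{je}x_{je})$. Replace $x_i$ by a maximum weight matching for these coefficients. Since $x_i$ was a convex combination of matchings, $F$ does not decrease. At the end $x$ consists of matchings, and
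\[
L(x)\ \ge\ F(x)\ \ge\ F(x^*)\ \ge\ (1-1/\ee)L(x^*).
\]
No schedule with the given durations has value above $L(x^*)$, so the lemma follows.
\end{proof}

\begin{algorithm}[ht]
\caption{Offline Algorithm}\label{alg:offline}
\begin{algorithmic}[1]
\State \texttt{Input:} $G$, $D$, $\delta$, $W$ and $\epsilon\in(0,1)$.
\State $q\gets\lceil2/\epsilon\rceil$.
\State Apply Lemma~\ref{lem:lp} to every profile.
\State \Return the best schedule found, or the empty schedule if there is no profile.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
For constant $\epsilon\in(0,1)$, Algorithm~\ref{alg:offline} runs in polynomial time and returns a feasible schedule. By Lemmas~\ref{lem:grid} and~\ref{lem:lp}, for every feasible schedule $S$ the output has value at least
\[
(1-1/\ee)(1-1/q)^2f(S)\ \ge\ (1-1/\ee-\epsilon)f(S).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:time}
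Far fewer profiles suffice. Let $\Gamma=\{\lceil(1+1/q)^j\rceil:j=0,1,\dots\}$. Rounding a positive integer down to $\Gamma$ retains at least a $1-1/q$ fraction of it. After Lemma~\ref{lem:grid}, round each duration, measured in units of $u$, down to $\Gamma$. Then round each nonzero multiplicity down to $\Gamma$, keeping the configurations of that duration that send the most data. This costs a further factor of at most $(1-1/q)^2$.

For each $k$ there are now $Q=O(q\log q)$ possible durations, each with at most $2q\ln(\ee k)$ possible multiplicities. Since $(\ln(\ee k))^Q\le Q!\,\ee k$, only $2^{O(q\log^2q)}m^2$ profiles remain in total. With $q=\lceil4/\epsilon\rceil$, the running time is $2^{O(q\log^2q)}$ times a fixed polynomial in the input size.
\end{remark}

\section{Online Circuit Switch Scheduling Problem}

Now demands arrive at finitely many times in $[0,W)$. They are unknown, and cannot be served, before they arrive. A \emph{run} of the switch holds matchings on disjoint time intervals, each preceded by at least $\delta$ idle time. In the discrete model of~\cite{SSY}, all times and durations, including $W$ and $\delta$, are integers. Our arguments preserve integrality, so they cover discrete and continuous time together.

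Fix an optimal run with window $W$, let $\OPT$ be the amount of data it sends, and divide its time into consecutive \emph{blocks}. The algorithms below have one round for each block. Let $R_r\in\mathbb R_{\ge0}^E$ be the demand that arrives before the end of block $r$, less what the algorithm sent in earlier rounds. In round $r$ the algorithm sends some vector $X_r\le R_r$. Write $X=\sum_rX_r$ and $\ALG=\|X\|$, where $\|\cdot\|$ is the $\ell_1$ norm.

\begin{lemma}\label{lem:charge}
There are vectors $0\le Y_r\le R_r$ such that the optimum sends at least $Y_r$ in block $r$, and $\sum_r\|Y_r\|\ge\OPT-\ALG$.
\end{lemma}

\begin{proof}
On each edge $e$, disregard the first $X_e$ units of data that the optimum sends, or all of them if it sends less. Let $Y_r$ be what is left in block $r$. We disregard at most $\ALG$ in total. If $Y_{r,e}>0$, then at least $X_e+Y_{r,e}$ units arrive on $e$ before the end of block $r$. The algorithm sends at most $X_e$ of them in earlier rounds, so $R_{r,e}\ge Y_{r,e}$.
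\end{proof}

\subsection{Without Configuration Delay}

Suppose that $\delta=0$ and time is discrete. Let each step be a block, so that $R_r$ is known when step $r$ begins. In that step, use a matching that serves as much of $R_r$ as possible. The optimum's matching could serve $Y_r$, so $\|X_r\|\ge\|Y_r\|$. Lemma~\ref{lem:charge} gives $\ALG\ge\OPT/2$ with no extra time, as in~\cite[Theorem~6]{SSY}.

\subsection{With Configuration Delay}

When $\delta>0$, the optimum may enter a block with a matching already in place, whereas an offline schedule pays for its first matching. The next lemma bounds the resulting loss and takes the place of~\cite[Lemma~1]{SSY}.

\begin{lemma}\label{lem:block}
Suppose that a run sends at least $Y\in\mathbb R_{\ge0}^E$ during an interval of length $k\delta$. Then the offline instance with demands $Y$ and window $k\delta$ has a feasible schedule of value at least $(1-2/k)\|Y\|$.
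\end{lemma}

\begin{proof}
Count only $Y_e$ units of the data sent on each edge $e$. Divide the interval into $k$ segments of length $\delta$, and put one more, idle, segment in front. There are $k$ pairs of adjacent segments, and each segment lies in at most two pairs. Some pair therefore carries at most $\frac2k\|Y\|$ data. Replace this pair by a single idle segment. The total length is again $k\delta$. Every remaining stretch on which a matching is held is preceded by $\delta$ idle time, supplied by its original gap or by one of the added segments. These stretches form the required schedule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $l=\lceil W/(k\delta)\rceil$ and $t_r=W-(l-r)k\delta$. For $r=1,\dots,l$, block $r$ is $[t_{r-1},t_r)$, where we regard the optimum as idle before time $0$. At time $t_r$, call the offline algorithm with demands $R_r$ and window $k\delta$. Execute its schedule during $[t_r,t_r+k\delta)$, sending only data from $R_r$. The last round ends by time $W+k\delta$.

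Let $v_r$ be the optimal value of the $r$th offline instance. Since $Y_r\le R_r$, Lemma~\ref{lem:block} gives $v_r\ge(1-2/k)\|Y_r\|$. By Lemma~\ref{lem:charge},
\[
\ALG\ \ge\ \beta\sum_rv_r\ \ge\ \gamma\sum_r\|Y_r\|\ \ge\ \gamma(\OPT-\ALG),
\]
and hence $\ALG\ge\frac{\gamma}{1+\gamma}\OPT$. If the offline algorithm is randomized, the same inequalities hold in expectation for each fixed input.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
Assume $\epsilon<1/2$ and take $k=\lceil4/\epsilon\rceil$. In continuous time, Theorem~\ref{thm:offline} supplies $\beta=1-1/\ee-\epsilon/2$. In discrete time, at most $(k\delta+1)^k$ lists of positive integer durations are feasible for a window of $k\delta$ steps. This is polynomial in the number of steps, and applying Lemma~\ref{lem:lp} to each list supplies $\beta=1-1/\ee$. In both cases $\gamma\ge1-1/\ee-\epsilon$. For $\gamma\ge0$ the function $\gamma/(1+\gamma)$ is increasing with slope at most $1$, and it equals $\frac{\ee-1}{2\ee-1}$ at $\gamma=1-1/\ee$. Theorem~\ref{thm:online} now gives the claim.
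\end{proof}

\end{document}
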